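# Counting the fixed points of the tensor power method for Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

Tensor methods estimate a mixture of $K$ Gaussians by turning its third moments into a tensor that has the whitened component means among its eigenvectors. The tensor power method is an iteration whose fixed points are eigenvectors. Unlike a typical matrix, though, a tensor can have many more eigenvectors than dimensions. With exact moments, the iteration has $2^K-1$ fixed points, one for each nonempty set of components. With estimated moments, some of them can become complex and so disappear. We ask how much data it takes to keep them.

There are two sharp thresholds. Suppose the means have equal lengths, pairwise distance $\Delta$, and a fixed acute angle. *Almost every* set of components keeps its fixed point once the sample size passes $32(\sigma/\Delta)^6K^4\log K$. *Every* set keeps it once the sample size passes
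$$32\,P_*^2\,(\sigma/\Delta)^6K^5,$$
where $P_*\approx0.7632$ is Parisi's ground state energy for the Sherrington-Kirkpatrick spin glass. At any fixed fraction of the second threshold, the number of lost fixed points grows exponentially, at a rate given by that model's entropy.

The question is prompted by Brinda and Chang [n.d.], who seek a loss bound for an *arbitrary* fixed point. The guarantees of Hsu and Kakade [2013] and Anandkumar et al. [2014] concern only the $K$ components. For exactly orthogonally decomposable tensors, Robeva [2016] lists all the eigenvectors, Siu [2026] finds the topology of the landscape they form, and Auddy and Yuan [2023] prove perturbation bounds. Hu [2021] shows that the eigenvectors are nondegenerate, so for fixed $K$ they survive small enough noise. Expected numbers of critical points are known for pure noise [Breiding, 2019], for noise with one spike [Ben Arous et al., 2019], and for random couplings with a weak on-site potential [Gershenzon et al., 2023]. We know of no earlier threshold for the survival of the full set of eigenvectors.

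Section 1 identifies what each fixed point estimates. Section 2 finds the threshold for keeping all of them, for a general class of means. Section 3 finds the threshold for keeping a given one. The proofs are collected in a final section.

## 1 Fixed points and centroids

Let $X_1,\dots,X_n$ be independent draws from the equally weighted mixture of the distributions $N(\mu_k,\sigma^2I_K)$, $k\le K$, with $\sigma$ known. We take the dimension to equal $K$, so that whitening discards no directions, and we assume that $\mu:=(\mu_1,\dots,\mu_K)$ is invertible. For a symmetric tensor $T$, write $T_v$ for the matrix $T(v,\cdot,\cdot)$. Unmarked norms of matrices and tensors are operator norms.

The usual unbiased estimates of $\Psi:=\sum_k\mu_k\mu_k'$ and $\Gamma:=\sum_k\mu_k^{\otimes3}$ are the matrix and symmetric tensor given by
$$\widehat\Psi:=\frac Kn\sum_i(X_iX_i'-\sigma^2I),\qquad \widehat\Gamma(a,a,a):=\frac Kn\sum_i\big[(a'X_i)^3-3\sigma^2\|a\|^2a'X_i\big].$$
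When $\widehat\Psi$ is positive definite, choose $\widehat W$ with $\widehat W\widehat\Psi\widehat W'=I$, and apply it to each side of $\widehat\Gamma$ to obtain $\widehat G$. The tensor power method iterates $u\mapsto\widehat G_uu/\|\widehat G_uu\|$. Its fixed points are the unit vectors $\hat u$ with $\widehat G_{\hat u}\hat u=\lambda\hat u$ for some $\lambda>0$. Let $N$ be their number, with $N:=0$ if $\widehat\Psi$ is not positive definite.

With exact moments the tensor is $\sum_ku_k^{\otimes3}$, where the $u_k:=W\mu_k$ are orthonormal. Each nonempty $S\subseteq\{1,\dots,K\}$ then gives a fixed point $|S|^{-1/2}\sum_{k\in S}u_k$ with $\lambda=|S|^{-1/2}$. Unwhitening it and multiplying by $\lambda$ produces the centroid $\bar\mu_S:=|S|^{-1}\sum_{k\in S}\mu_k$. In particular, Lemmas 2.3 and 2.4 of Brinda and Chang [n.d.], which place every fixed point near a single component, need amending: their bounds vanish for exact moments, yet $(u_1+u_2)/\sqrt2$ is a fixed point.

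A change of variables removes the whitening. The map $\hat u\mapsto a:=\widehat W'\hat u/\lambda$ is a bijection from the fixed points to the nonzero real solutions of $\widehat\Gamma_aa=\widehat\Psi a$. Put $x:=\mu'a$, and let $E$ and $D$ be $\widehat\Gamma-\Gamma$ and $\widehat\Psi-\Psi$ with $\mu^{-1}$ applied to each side. The equation becomes
$$x_k-x_k^2=F_k(x)\quad\text{for all }k,\qquad\text{where }F(x):=E_xx-Dx.\tag{1}$$
Without noise, its solutions are the indicator vectors $\mathbf 1_S$. We call $\{k:x_k>1/2\}$ the *pattern* of a real solution and of the corresponding fixed point. A nonempty set *survives* if it is the pattern of some fixed point.

In these coordinates the components have covariance $\Sigma:=\sigma^2(\mu'\mu)^{-1}$. Throughout the paper we assume that
$$K\to\infty,\qquad n/K^4\to\infty,\qquad\|\Sigma\|\le L\text{ for a fixed }L.$$
The last condition says that the smallest eigenvalue of $\Psi$ is at least $\sigma^2/L$. Constants $c,C>0$ may depend on quantities that are held fixed.

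**Lemma 1.1.** *With probability tending to one, $N\le2^K-1$, and every fixed point $\hat u$ has a nonempty pattern $S$ and satisfies*
$$\|\mu^{-1}(\lambda\widehat W^{-1}\hat u-\bar\mu_S)\|\le C\sqrt{K^3/n}.$$
*On the same event, every fixed point with $|S|\ge2$ is unstable.*

Since $\|\mu^{-1}\bar\mu_S\|\ge K^{-1/2}$, every fixed point estimates a centroid with vanishing relative error, and there is no ambiguity of sign. Unstable fixed points are among those computed by Newton-type eigenvector solvers [Jaffe et al., 2018]. Next we turn to the converse question of which centroids get estimated.

## 2 Keeping every fixed point

For real $x_k$, the left side of (1) is at most $1/4$. So $S$ is in danger when some $F_k(\mathbf 1_S)$ exceeds $1/4$. Finding the most endangered set amounts to maximizing a random quadratic form over the vertices of a cube, which is a spin glass problem.

Let $H$ be the centered Gaussian symmetric tensor with $\mathbb EH(x,x,x)H(y,y,y)=6(x'\Sigma y)^3$, and define
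$$w:=\max_k\,\mathbb E\max_SH(\mathbf 1_S,\mathbf 1_S,e_k),\qquad n^*:=16K^2w^2.$$

**Theorem 2.1.** *Suppose $\operatorname{tr}\Sigma\ge K/L$. Then $cK^5\le n^*\le CK^5$. For each fixed $\gamma>0$, the following hold with probability tending to one.*

*(a) If $n\ge(1+\gamma)n^*$, then each nonempty set is the pattern of exactly one fixed point, and $N=2^K-1$.*

*(b) If $n\le(1-\gamma)n^*$, then some nonempty set does not survive. If also $n/K^{9/2}\to\infty$, then $N<2^K-1$.*

The threshold can be evaluated for symmetric configurations. Call the means *equiangular* if they have a common length, a common pairwise distance $\Delta$ with $\Delta/\sigma$ fixed, and nonnegative inner products. With $J:=I-\mathbf 1\mathbf 1'/K$, we then have
$$\Sigma=s^2\Big(J+\frac\theta K\mathbf 1\mathbf 1'\Big),\qquad s^2:=\frac{2\sigma^2}{\Delta^2},\qquad\theta:=\frac1{1+2K\mu_1'\mu_2/\Delta^2}.\tag{2}$$
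Orthogonal means have $\theta=1$, and any fixed acute angle gives $\theta=O(1/K)$. It is convenient to measure the sample size by
$$\rho:=\frac n{4s^6K^4}=\frac{n\Delta^6}{32\sigma^6K^4}.$$

The Sherrington-Kirkpatrick model assigns to $\epsilon\in\{\pm1\}^K$ the energy $U(\epsilon):=\epsilon'A\epsilon/\sqrt{2K}$, where $A$ has independent standard normal entries. We use three facts about its free energy
$$p(\beta):=\lim_{K\to\infty}\frac1K\,\mathbb E\log\sum_\epsilon e^{\beta U(\epsilon)}.$$
The limit exists and is given by Parisi's formula [Talagrand, 2006]. It is differentiable in $\beta$ [Panchenko, 2008]. It equals $\log2+\beta^2/4$ for $0\le\beta\le1$ [Aizenman et al., 1987]. The ground state energy and the entropy are
$$P_*:=\lim_{\beta\to\infty}p(\beta)/\beta,\qquad\mathcal S(t):=\inf_{\beta\ge0}\,[p(\beta)-\beta t].$$
The entropy is concave, with $\mathcal S(0)=\log2$ and $\mathcal S(P_*)\ge0$. It is therefore positive and continuous on $(0,P_*)$.

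**Theorem 2.2.** *Suppose the means are equiangular and $\theta\to0$. Then*
$$n^*=(1+o(1))\,32P_*^2(\sigma/\Delta)^6K^5.$$
*If $\rho/K\to r\in(0,P_*^2)$, then*
$$\frac1K\log(2^K-1-N)\to\mathcal S(\sqrt r)\qquad\text{in probability}.$$

For $r\le1/4$ the limit is $\log2-r$, so the lost fraction of fixed points is $e^{-\rho+o(K)}$.

## 3 Keeping a given fixed point

The first sets to be lost are highly atypical, and a set specified in advance needs much less data. At that smaller sample size, a fixed point can be far from $\mathbf 1_S$, so it no longer suffices to evaluate $F$ at the vertex. The threshold can nevertheless be located within a window of relative width $O(1/\log K)$.

**Theorem 3.1.** *Suppose the means are equiangular. Let $S=S_K$ be nonrandom with $\mathbf 1_S'\Sigma\mathbf 1_S\ge cK$, and put*
$$\rho_S:=\frac n{64K^2\,\Sigma_{11}\,(\mathbf 1_S'\Sigma\mathbf 1_S)^2}.$$
*The probability that $S$ survives tends to one if $\rho_S-\log K+\frac12\log\log K\to\infty$. It tends to zero if this quantity tends to $-\infty$.*

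**Corollary 3.2.** *For equiangular means, the fraction of sets that survive tends in probability to one or to zero according as*
$$\frac\rho{(1+\theta)^2}-\log K+\tfrac12\log\log K$$
*tends to $\infty$ or to $-\infty$.*

Brinda and Chang [n.d.] suggest translating the data to make the means linearly independent. Translation matters here too. Moving orthogonal means far along their axis of symmetry takes $\theta$ from $1$ toward $0$, which divides the sample size in Corollary 3.2 by four.

Below its threshold, the corollary counts surviving sets, and we do not bound how many fixed points can share a pattern. We also make no claims when $n=O(K^4)$.

## Proofs

We begin with some notation and four general lemmas. Throughout, $K$ is large. An event has *overwhelming probability* if its failure probability is smaller than every fixed power of $K$. The symbol $\circ$ denotes the entrywise product.

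Write $Y_i:=\mu^{-1}X_i=e_{z_i}+\xi_i$, where $z_i$ is a uniform label and $\xi_i\sim N(0,\Sigma)$ is independent of it. Define $q_i(x):=(x'Y_i)^2-x'\Sigma x-x'Y_i$. The definitions of $\widehat\Psi$ and $\widehat\Gamma$ give
$$F(x)=x-x\circ x+\frac Kn\sum_i\big[q_i(x)Y_i-(2x'Y_i-1)\Sigma x\big].\tag{3}$$
When $z_i=k$,
$$q_i(x)=x_k^2-x_k+(2x_k-1)x'\xi_i+x'(\xi_i\xi_i'-\Sigma)x.\tag{4}$$
Let $1+\alpha_k$, $m_k$, and $\Xi_k$ be $K/n$ times the sums of $1$, $\xi_i$, and $\xi_i\xi_i'-\Sigma$ over $\{i:z_i=k\}$. Then
$$\begin{aligned}F_k(x)&=\ell_k(x)+\frac Kn\sum_i\big[q_i(x)\xi_{ik}-(2x'Y_i-1)(\Sigma x)_k\big],\\ \ell_k(x)&:=\alpha_k(x_k^2-x_k)+(2x_k-1)x'm_k+x'\Xi_kx.\end{aligned}\tag{5}$$

**Lemma 4.1.** *(a) Let $V_1,\dots,V_n$ be i.i.d., each a product of at most four variables with sub-Gaussian norms at most one. If $1\le t\le n^{1/3}$, then $|\frac1n\sum_iV_i-\mathbb EV_1|\le C\sqrt{t/n}$ with probability at least $1-2e^{-t}$.*

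*(b) With overwhelming probability, the sample moment tensors of the $Y_i$ of orders one to four are within $C\sqrt{K/n}$ of their expectations, and*
$$\|E\|\vee\|D\|\le CK^{3/2}/\sqrt n,\qquad\max_k\,|\alpha_k|\vee\|m_k\|\vee\|\Xi_k\|\le CK/\sqrt n.$$

*Proof.* The $V_i$ have bounded $\psi_{1/2}$ norm. For such variables, [Kuchibhotla and Chakrabortty, 2022, Thm 3.1] bounds the deviation by $C(\sqrt{t/n}+t^2/n)$ with probability at least $1-2e^{-t}$. This gives (a).

The variable $v'Y_i$ has sub-Gaussian norm at most $C\|v\|$. Applying (a) with $t=CK$ over a net of the sphere bounds the moment tensors, and hence $E$ and $D$. By Bernstein's inequality, each label count is $n/K+O(\sqrt n)$ with overwhelming probability. Given the labels, the standard bounds for a Gaussian sample mean and sample covariance show that $\|m_k\|$ and $\|\Xi_k\|$ are $O(\sqrt{K/(n/K)})$. □

The next lemma is deterministic. Continuing the $2^K$ equilibria of uncoupled units to weak coupling is a familiar idea from MacKay and Sepulchre [1995].

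Let $\eta\to0$, and suppose $\|E\|\vee\|D\|\le C\eta/\sqrt K$. Then $\widehat\Psi=\mu(I+D)\mu'$ is positive definite. Because
$$F(x)-F(y)=(E_{x+y}-D)(x-y),\tag{6}$$
there is a constant $C_0$ such that $F$ is $C_0\eta$-Lipschitz on the complex ball $\|x\|\le2\sqrt K$. Let $\mathcal B_S$ be the closed ball of radius $20C_0\eta\sqrt K$ around $\mathbf 1_S$. Put
$$\delta:=21C_0^2\eta^2\sqrt K,\qquad h(S):=\max_kF_k(\mathbf 1_S).$$
Notice that $\|F(x)-F(\mathbf 1_S)\|<\delta$ on $\mathcal B_S$.

**Lemma 4.2.** *Under these assumptions, the following hold.*

*(a) System (1) has at most $2^K$ complex solutions, and each has $\|x\|\le2\sqrt K$.*

*(b) A real solution with pattern $S$ has $\|x-\mathbf 1_S\|\le2\|F(x)\|$ and lies in $\mathcal B_S$. None exists if $h(S)>1/4+\delta$.*

*(c) If $h(S)<1/4-\delta$, there is a real solution with pattern $S$.*

*(d) If $\delta<1/8$ and $h(S)>1/4+\delta$, there is a non-real solution in $\mathcal B_S$.*

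*Proof.* Write $b:=\mathbf 1_S$ and $\epsilon:=\mathbf 1-2b$.

(a) Any solution satisfies
$$\|x\|^2/\sqrt K\le\|x\circ x\|\le(1+C\eta)\|x\|+C\eta\|x\|^2/\sqrt K,$$
so $\|x\|\le2\sqrt K$. A bounded complex affine variety is finite, and Bézout's inequality bounds its size by $2^K$.

(b) By the definition of the pattern, $|x_k-x_k^2|\ge|x_k-b_k|/2$. Thus $\|x-b\|\le2\|F(x)\|\le4C_0\eta\sqrt K$. Also $F_k(b)\le F_k(x)+\delta\le1/4+\delta$.

(c) For $t\le1/4$, let $\varphi_0(t):=1/2-\sqrt{1/4-t}$. The roots of $y-y^2=t$ are $\varphi_0(t)$ and $1-\varphi_0(t)$, and $|\varphi_0(t)|\le2|t|$. Every $F_k$ is below $1/4$ on the real part of $\mathcal B_S$. So $x\mapsto b+\epsilon\circ\varphi_0(F(x))$ maps that set continuously into itself, and Brouwer's theorem gives the solution.

(d) Put $f:=F(b)$ and $\psi(x):=x-x\circ x-f$. Define
$$\Omega:=\{x\in\mathbb C^K:\ \|\psi(x)\|<\delta,\ \text{ and }|x_k-b_k|<1/2\text{ whenever }|f_k|\le1/8\}.$$
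Let $x$ lie in the closure of $\Omega$. If $|f_k|\le1/8$, then
$$|x_k-b_k|\le2|x_k-x_k^2|\le2|f_k|+2|\psi_k(x)|<1/2.$$
It follows that $\|\psi\|=\delta$ on the whole boundary of $\Omega$. If $|f_k|>1/8$, then
$$|x_k-b_k|\le1+|x_k-x_k^2|^{1/2}\le17|f_k|+|\psi_k(x)|.$$
So $\|x-b\|\le17\|f\|+2\delta$, which puts $x$ in $\mathcal B_S$. Hence $\|F-f\|<\|\psi\|$ on the boundary.

By Rouché's theorem in $\mathbb C^K$ [Lloyd, 1979], $\psi$ and $\psi-(F-f)$ have equally many zeros in $\Omega$, counted with multiplicity. Solving coordinate by coordinate shows that $\psi$ has at least one. Thus (1) has a solution in $\Omega$. If it were real, we would have $F_k(x)\le1/4$ for all $k$, and so $h(S)\le1/4+\delta$. □

**Lemma 4.3.** *For each $k$, the data can be coupled with $H$ so that*
$$\max_S\Big|\frac{\sqrt n}KF_k(\mathbf 1_S)-H(\mathbf 1_S,\mathbf 1_S,e_k)\Big|\le K^{1.4}$$
*outside an event of probability $O(K^{3.4}n^{-1}\log^2n+K^{-5})$. This probability is $o(1)$, and it is $o(1/K)$ if $n\ge cK^5$.*

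*Proof.* Let $b:=\mathbf 1_S$ and
$$M_i:=\xi_{ik}(\xi_i\xi_i'-\Sigma)-\xi_i(\Sigma e_k)'-(\Sigma e_k)\xi_i'.$$
By (4) and (5),
$$F_k(b)=\frac Kn\sum_ib'M_ib+\frac Kn\sum_i(2b_{z_i}-1)\big[(b'\xi_i)\xi_{ik}-(\Sigma b)_k\big]+\ell_k(b).$$
The middle term has mean zero. Apply Lemma 4.1(a) to it with $t=2K$, and apply Lemma 4.1(b) to $\ell_k$. With overwhelming probability, both terms are $O(K^2/\sqrt n)$ for all $S$. After rescaling they are $O(K)$.

The matrix $M_i$ is the $k$th slice of the third Hermite tensor of $\xi_i$. It is therefore centered and has the covariance of $H_{e_k}$. We use [Zhai, 2018, Thm 1.1]: for i.i.d. centered vectors in $\mathbb R^m$ with norms at most $B$, their sum divided by $\sqrt n$ is within Wasserstein-2 distance $5\sqrt mB(1+\log n)/\sqrt n$ of the Gaussian with the same covariance.

Every fixed $L_j$ norm of $\|M_i\|_F$ is $O(K)$. Consequently $M_i\mathbb I_{\|M_i\|_F>K^{1.1}}$ has $L_2$ norm $O(K^{-5})$. Removing this part and recentering moves both the normalized sum and the matching Gaussian by $O(K^{-5})$ in Wasserstein distance. Zhai's theorem with $m=K^2$ and $B=2K^{1.1}$ now gives a coupling with
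$$\mathbb E\Big\|n^{-1/2}\sum_iM_i-H_{e_k}\Big\|_F^2\le CK^{4.2}n^{-1}\log^2n+CK^{-10}.$$
Since $\|b\|^2\le K$, Markov's inequality at level $K^{0.4}/2$ finishes the proof. □

The last general lemma says that centering the spins does not change the thermodynamics. A related reduction to balanced spins is used by Dembo et al. [2017] for bisections of random graphs.

**Lemma 4.4.** *Let $\widetilde U(\epsilon):=\epsilon'JAJ\epsilon/\sqrt{2K}$. Then $\mathbb E\max_\epsilon\widetilde U(\epsilon)/K\to P_*$. For fixed $t\in(0,P_*)$ and $\gamma>0$, with overwhelming probability*
$$\Big|\frac1K\log\#\{\epsilon:\widetilde U(\epsilon)\ge tK\}-\mathcal S(t)\Big|\le\gamma.$$

*Proof.* Let $Z(\beta)$ and $\widetilde Z(\beta)$ be the partition functions of $U$ and $\widetilde U$. By Gaussian concentration, their logarithms are within $K^{2/3}$ of their means with overwhelming probability. Since $\mathbb E[A\mid JAJ]=JAJ$, Jensen's inequality gives $\mathbb E\log\widetilde Z\le\mathbb E\log Z$.

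For the reverse bound, note that conjugation by a diagonal sign matrix preserves the law of $A$. The expected Gibbs measure of $U$ is therefore uniform. So with probability tending to one, the configurations with $|\mathbf 1'\epsilon|\le K^{2/3}$ carry at least half of $Z$. On those configurations, $|\widetilde U-U|\le C\|A\|K^{1/6}=o(K)$. Together with concentration, this shows that $K^{-1}\mathbb E\log\widetilde Z(\beta)\to p(\beta)$. Letting $\beta\to\infty$ gives the first claim.

The count is at most $\widetilde Z(\beta)e^{-\beta tK}$ for every $\beta\ge0$, which gives its upper bound.

For the lower bound, take $t_1\in(t,P_*)$ and $0<\gamma_1<t_1-t$. The derivative $p'$ rises continuously from $0$ toward $P_*$, so $p'(\beta)=t_1$ for some $\beta>0$. For small $v>0$,
$$p(\beta\pm v)-p(\beta)<\pm vt_1+v\gamma_1.$$
By Chernoff's bound under the Gibbs measure, the configurations with $|\widetilde U/K-t_1|\le\gamma_1$ carry at least half of $\widetilde Z(\beta)$. Their number is therefore at least $\exp(K[\mathcal S(t_1)-\beta\gamma_1-o(1)])$. Take $t_1$ close to $t$, and then take $\gamma_1$ small. □

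*Proof of Lemma 1.1.* By Lemma 4.1, Lemma 4.2 applies with $\eta=K^2/\sqrt n$. Zero solves (1), so $N\le2^K-1$. Let $x\ne0$ be a real solution with pattern $S$, and let $b:=\mathbf 1_S$. Then
$$\|x-b\|\le2\|F(x)\|\le C\eta K^{-1/2}(\|x\|^2+\|x\|)\le C\eta\|x\|.$$
Hence $b\ne0$ and $\|x\|/\|b\|\to1$. It follows that
$$\Big\|\frac x{\|x\|^2}-\frac b{\|b\|^2}\Big\|=\frac{\|x-b\|}{\|x\|\|b\|}\le\frac{C\eta}{\sqrt K}.$$
Here $b/\|b\|^2=\mu^{-1}\bar\mu_S$. Since $\lambda^{-2}=a'\widehat\Psi a$, we also have
$$\mu^{-1}\lambda\widehat W^{-1}\hat u=\frac{(I+D)x}{x'(I+D)x},$$
which is within $C\|D\|$ of $x/\|x\|^2$. This proves the error bound.

If $|S|\ge2$, then $\|x-b\|^2\le C\eta^2|S|$ forces at least two coordinates of $x$ to exceed $3/4$. With $V:=\widehat W\mu$, we have $V'V=(I+D)^{-1}$ and $\widehat G_{\hat u}/\lambda=V(\operatorname{diag}x+E_x)V'$. This symmetric matrix therefore has two eigenvalues above $2/3$, and at least one of them has an eigenvector orthogonal to $\hat u$. On $\hat u^\perp$ the derivative of the iteration is $2\widehat G_{\hat u}/\lambda$, so $\hat u$ is unstable. □

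*Proof of Theorem 2.1.* Polarizing the covariance of $H$ gives
$$\mathbb EH(x,x,e_k)H(y,y,e_k)=2\Sigma_{kk}(x'\Sigma y)^2+4(x'\Sigma y)(\Sigma x)_k(\Sigma y)_k.$$
So for each $k$, with $\zeta\sim N(0,I)$ independent of $A$, we may write
$$H(x,x,e_k)=\sqrt{2\Sigma_{kk}}\;x'\Sigma^{1/2}A\Sigma^{1/2}x+2(\Sigma x)_k\,\zeta'\Sigma^{1/2}x.\tag{7}$$
Each $H(\mathbf 1_S,\mathbf 1_S,e_k)$ has variance $O(K^2)$. Hence $w\le CK^{3/2}$, and the maximum over $S$ is within $K^{1.4}$ of its mean with overwhelming probability.

To bound $w$ below, choose $k$ with $\Sigma_{kk}\ge1/L$. Let $B:=\Sigma^{1/2}(A+A')\Sigma^{1/2}$ and $Q(S):=\mathbf 1_S'B\mathbf 1_S$. Jensen's inequality lets us drop the last term of (7). Since $Q$ is symmetric in law and $Q(\emptyset)=0$, we get $w\ge c\,\mathbb E\max_S|Q(S)|$.

For disjoint sets, $2\cdot\mathbf 1_S'B\mathbf 1_T=Q(S\cup T)-Q(S)-Q(T)$. Any two sign vectors split the coordinates into four classes, so $\|B\epsilon\|_1\le24\max_S|Q(S)|$ for every sign vector $\epsilon$. Fix one with $\epsilon'\Sigma\epsilon\ge\operatorname{tr}\Sigma$. The variance of $(B\epsilon)_j$ is at least $2\Sigma_{jj}\operatorname{tr}\Sigma$, and $\sum_j\Sigma_{jj}^{1/2}\ge\operatorname{tr}\Sigma/\sqrt L$. Thus $w\ge cK^{3/2}$, which proves the bounds on $n^*$.

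Now apply Lemma 4.2 with $\eta=K^2/\sqrt n$. We have
$$\frac{Kw}{\sqrt n}=\frac14\sqrt{n^*/n},\qquad\delta=O(K^{9/2}/n)=o\big(\sqrt{n^*/n}\big).$$

In case (a), use Lemma 4.3 for each $k$ and take a union bound. With probability tending to one,
$$\max_Sh(S)\le(1+o(1))\tfrac14\sqrt{n^*/n}<\tfrac14-\delta.$$
Every nonempty set survives by Lemma 4.2(c). Uniqueness follows from $N\le2^K-1$.

In case (b), use Lemma 4.3 for the $k$ that attains $w$. With probability tending to one, some $S$ has
$$h(S)\ge(1-o(1))\tfrac14\sqrt{n^*/n}>\tfrac14+\delta.$$
This set is nonempty, and by Lemma 4.2(b) it does not survive. If $n/K^{9/2}\to\infty$, then $\delta\to0$. By Lemma 4.2(d), one of the at most $2^K$ solutions is then non-real. □

*Proof of Theorem 2.2.* By (2), $\Sigma_{kk}\to s^2$, $\|\Sigma^{1/2}-sJ\|\to0$, and $\|\Sigma\mathbf 1_S\|_\infty\le C$. With $\epsilon:=\mathbf 1-2\cdot\mathbf 1_S$ we have $J\mathbf 1_S=-J\epsilon/2$. So (7) gives, uniformly in $S$,
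$$H(\mathbf 1_S,\mathbf 1_S,e_k)=\tfrac12s^3\sqrt K\,\widetilde U(\epsilon)+o(K)\|A\|+O(\sqrt K)\|\zeta\|.$$
Lemma 4.4 yields $w\sim\frac12s^3P_*K^{3/2}$. Hence $n^*\sim4s^6P_*^2K^5$, as claimed.

Suppose now that $\rho/K\to r$. For each $k$, Lemma 4.3 provides a coupling under which, with probability $1-o(1/K)$,
$$F_k(\mathbf 1_S)=\frac{\widetilde U(\epsilon)}{4\sqrt r\,K}+o(1)\qquad\text{uniformly in }S.$$
Since $\delta\to0$ and $\mathcal S$ is continuous, Lemma 4.4 shows that with probability tending to one, for every $k$,
$$\#\{S:F_k(\mathbf 1_S)>\tfrac14\pm2\delta\}=\exp\big(K\mathcal S(\sqrt r)+o(K)\big).$$

System (1) has $N+1$ real solutions. By Lemma 4.2(c),
$$2^K-1-N\le\sum_k\#\{S:F_k(\mathbf 1_S)>\tfrac14-2\delta\}.$$
By Lemma 4.2(a), $2^K-1-N$ is at least the number of non-real solutions. By Lemma 4.2(d), each $S$ with $F_1(\mathbf 1_S)>1/4+2\delta$ has such a solution in $\mathcal B_S$. These balls have bounded radius, so a point lies in at most $K^C$ of them. The upper and lower bounds therefore have the same exponential rate. □

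*Proof of Theorem 3.1.* We truncate (1) so that it always has a solution, and then determine whether the truncation is active. The second part uses a leave-one-out construction, in the tradition of the cavity method and of entrywise eigenvector analysis [Abbe et al., 2020].

Put
$$b:=\mathbf 1_S,\qquad\epsilon:=\mathbf 1-2b,\qquad\eta:=(\rho_S\wedge\log K)^{-1/2},\qquad\tau^2:=\frac{2\Sigma_{11}K^2(b'\Sigma b)^2}n=\frac1{32\rho_S}.$$
Then $\eta\to0$, $\eta\ge(\log K)^{-1/2}$, and $K^2/\sqrt n\le C\eta$. Lemma 4.2 applies with this $\eta$. Let $\mathcal B$ be the real part of $\mathcal B_S$.

*Step 1: A good event.* Call a set of coordinates *small* if it has at most $\eta^3K$ elements. For fixed unit vectors $v$ and $\tilde v$, Lemma 4.1(a) gives
$$|v'F(b)|\le C\eta\sqrt t,\qquad|v'E_b\tilde v|\le C\eta\sqrt{t/K}$$
outside an event of probability $Ce^{-t}$. Take $t=C\eta^3K\log(1/\eta)=o(\eta^2K)$, and use a union bound over small supports and nets. With overwhelming probability,
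$$\|F(b)_T\|\le\eta^2\sqrt K,\qquad\|(E_b)_{T\tilde T}\|\le\eta^2\qquad\text{for all small }T,\tilde T.\tag{8}$$
Next take $t=\sqrt K$, conditioning on the labels for the second bound below. With overwhelming probability,
$$|(\epsilon\circ\Sigma b)'F(b)|\le C\eta K^{3/4},\qquad\max_k|b'\Xi_kb|\le C\eta K^{-1/4}.\tag{9}$$
The estimates that follow are made on the event where (8), (9), and Lemma 4.1(b) hold.

If $x\in\mathcal B$, then $\|F(x)_T\|\le\eta^2\sqrt K+\delta\le C\eta^2\sqrt K$ for every small $T$. Consequently
$$\#\{k:F_k(x)>1/8\}\le C\eta^4K.\tag{10}$$

*Step 2: The truncated equation.* Let $\kappa:=2C_0\eta$ and $\varphi(t):=\varphi_0(t\wedge(1/4-\kappa^2))$. This function is $1/(2\kappa)$-Lipschitz on $\mathbb R$ and $2$-Lipschitz on $(-\infty,1/8]$. It satisfies $|\varphi(t)|\le2|t|$ and $|\varphi(t)-t|\le Ct^2$.

The map $x\mapsto b+\epsilon\circ\varphi(F(x))$ sends $\mathcal B$ into itself and is $1/4$-Lipschitz. Let $x^*$ be its fixed point, and define the residual $R(y):=y-b-\epsilon\circ\varphi(F(y))$. We claim that for $y\in\mathcal B$ and $|T|\le\eta^3K/2$,
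$$\begin{aligned}\|y-x^*\|&\le2\|R(y)\|,\\ \|(F(y)-F(x^*))_T\|&\le C\eta^2\|R(y)\|+C\eta\|R(y)_{T^c}\|.\end{aligned}\tag{11}$$

The first bound follows from the contraction property. For the second, let $v:=y-x^*$. Form $\tilde T$ by adding to $T$ every $k$ with $F_k(y)\vee F_k(x^*)>1/8$. This set is small by (10), and
$$\|v_{\tilde T^c}\|\le2C_0\eta\|v\|+\|R(y)_{T^c}\|.$$
The matrix $E_{y+x^*}-D$ in (6) has norm $O(\eta)$ and is within $O(\eta^2)$ of $2E_b$. So (8) gives
$$\|(F(y)-F(x^*))_T\|\le C\eta^2\|v_{\tilde T}\|+C\eta\|v_{\tilde T^c}\|,$$
and (11) follows.

*Step 3: Leaving out one or two coordinates.* Let $|T|\in\{1,2\}$. Define $\Pi:\mathbb R^{T^c}\to\mathbb R^K$ by
$$(\Pi v)_{T^c}:=v,\qquad(\Pi v)_T:=-\Sigma_{TT}^{-1}\Sigma_{TT^c}v.$$
By (2), the second block has norm $O(K^{-1/2})$. Since $(\Sigma\Pi v)_T=0$, the vectors $(\xi_i)_T$ are independent of $\mathcal F_T:=\sigma(z_i,\Pi'\xi_i:i\le n)$. Also $\mathcal F_{\{j,k\}}\subseteq\mathcal F_{\{k\}}$.

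By (3), the map
$$v\mapsto b_{T^c}+\epsilon_{T^c}\circ\varphi(\Pi'F(\Pi v))$$
is $\mathcal F_T$-measurable. On the good event it is a contraction of the ball $\|v-b_{T^c}\|\le10C_0\eta\sqrt K$ into itself. Whenever it is such a contraction, let $y^T$ be the image under $\Pi$ of its fixed point. Otherwise let $y^T:=0$. Thus $y^T$ is $\mathcal F_T$-measurable.

Write $y:=y^T$. On the good event, $y\in\mathcal B$ and $\|y_T\|\le C$. Moreover,
$$\|R(y)_T\|\le C(1+\|F(y)_T\|),\qquad\|R(y)_{T^c}\|\le\frac{C\|F(y)_T\|}{\eta\sqrt K}\le\eta\|F(y)_T\|.$$
So (11) gives
$$\|y-x^*\|\le C(1+\|F(y)_T\|),\qquad\|(F(y)-F(x^*))_T\|\le C\eta^2(1+\|F(y)_T\|).\tag{12}$$

*Step 4: The omitted coordinates see Gaussian noise.* Let $\omega^T\in\mathbb R^n$ be the unit vector in the direction of $(q_i(y))_{i\le n}$, or a fixed unit vector if that vector vanishes. For $k\in T$, set
$$g_k^T:=\Sigma_{11}^{-1/2}\sum_i\omega_i^T\xi_{ik}.$$
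Conditioning on $\mathcal F_T$ shows that these variables are exactly standard normal. When $|T|=2$, they are jointly normal with correlation $\Sigma_{12}/\Sigma_{11}\le0$. Because $(\Sigma y)_k=0$, identity (5) becomes
$$F_k(y)=\ell_k(y)+\frac Kn\Big(\Sigma_{11}\sum_iq_i(y)^2\Big)^{1/2}g_k^T.$$

We have $|y'\Xi_ky-b'\Xi_kb|\le\|\Xi_k\|\|y-b\|\|y+b\|\le C\eta^2$. With (9) and Lemma 4.1(b), this gives $\ell_k(y)=O(\eta^2)$.

Given the label, the constant, linear, and quadratic parts of (4) are orthogonal. Together with the moment bounds in Lemma 4.1(b), this gives
$$\frac1n\sum_iq_i(x)^2=2(x'\Sigma x)^2+O(K)\qquad\text{uniformly for }\|x\|\le2\sqrt K.$$

It remains to evaluate $y'\Sigma y$. We have $\|\Pi'F(y)\|\le C\eta\sqrt K$ and $\|\Pi'F(y)-F(b)_{T^c}\|\le C\eta^2\sqrt K$. The equation defining $y$ and the bound $|\varphi(t)-t|\le Ct^2$ therefore imply
$$\|y-b-\epsilon\circ F(b)\|_1\le C\eta^2K,$$
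where the coordinates in $T$ contribute only $O(\sqrt K)$. Since $\|\Sigma b\|_\infty\le C$, (9) yields
$$y'\Sigma y-b'\Sigma b=2(\Sigma b)'(y-b)+O(\eta^2K)=O(\eta^2K).$$
Combining these estimates,
$$F_k(y^T)=\tau(1+O(\eta^2))g_k^T+O(\eta^2).\tag{13}$$
Write $g_k:=g_k^{\{k\}}$. By (12), uniformly in $k$,
$$F_k(x^*)=\tau g_k+O\big(\eta^2(1+\tau|g_k|)\big).\tag{14}$$

*Step 5: Pairs of coordinates.* With overwhelming probability, every $|g_k^T|$ is at most $\log K$. Then (12) and (13) give $\|y^{\{j,k\}}-y^{\{k\}}\|\le C\log K$.

For $x,y\in\mathcal B$,
$$q_i(x)-q_i(y)=(x-y)'Y_i\,[(x+y)'Y_i-1]-(x-y)'\Sigma(x+y).$$
By the fourth moment bound, the average square of this difference is at most $CK\|x-y\|^2$. The average of $q_i(y^T)^2$ is at least $cK^2$. Hence $\|\omega^{\{j,k\}}-\omega^{\{k\}}\|\le CK^{-1/2}\log K$.

Given $\mathcal F_{\{k\}}$, the difference $g_k^{\{j,k\}}-g_k$ is centered normal with this norm as its standard deviation. So it is at most $K^{-1/4}$ in absolute value with overwhelming probability. Let $\bar\Phi$ be the standard normal tail probability. By Slepian's inequality,
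$$\mathbb P(g_j>t,\ g_k>t)\le\bar\Phi(t-K^{-1/4})^2+O(K^{-5}).\tag{15}$$

*Step 6: Survival.* Note that $1/(4\tau)=\sqrt{2\rho_S}$, and put
$$\nu:=K\bar\Phi(\sqrt{2\rho_S})\sim\frac{Ke^{-\rho_S}}{\sqrt{4\pi\rho_S}}.$$
The two hypotheses of the theorem give $\nu\to0$ and $\nu\to\infty$, respectively. If $\rho_S\le2\log K$, then $\rho_S\eta^2\le2$, so for each fixed real $t$,
$$K\bar\Phi\big(\sqrt{2\rho_S}\,(1+t\eta^2)\big)\asymp\nu.\tag{16}$$

Suppose $\nu\to0$. By (14), $F_k(x^*)>1/4-\kappa^2$ requires $g_k>\sqrt{2\rho_S}(1-C\eta^2)$. The probability that this happens for some $k$ tends to zero. This follows from (16) if $\rho_S\le2\log K$, and directly from the normal tail bound otherwise. So with probability tending to one, the truncation is inactive and $x^*$ solves (1) with pattern $S$.

*Step 7: Loss.* Suppose $\nu\to\infty$, so that $\rho_S\le\log K$. By (15) and Chebyshev's inequality, the number of $g_k$ above $\sqrt{2\rho_S}(1+t\eta^2)$ is asymptotic in probability to its mean. By (14) and (16), for each fixed real $t$, with probability tending to one,
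$$c\nu\le\#\{k:F_k(x^*)>1/4+t\eta^2\}\le C\nu.\tag{17}$$

Assume that a real solution $y$ of (1) has pattern $S$. Then $y\in\mathcal B$, every $F_k(y)$ is at most $1/4$, and $y=b+\epsilon\circ\varphi_0(F(y))$. Its residual is supported on $T_1:=\{k:F_k(y)>1/4-\kappa^2\}$, and its entries are at most $\kappa$ in absolute value. The first bound in (11) gives
$$\|F(y)-F(x^*)\|\le\kappa^2\sqrt{|T_1|}.$$
So at least three quarters of the $k\in T_1$ have $F_k(x^*)>1/4-3\kappa^2$. By (17), $|T_1|\le C\nu$.

On the other hand, $T_0:=\{k:F_k(x^*)>1/4+\eta^2\}$ has at least $c\nu$ elements. By (10), the second bound in (11) applies to $T:=T_0\cup T_1$, and it gives
$$\eta^2\sqrt{c\nu}\le\|(F(y)-F(x^*))_T\|\le C\eta^2\kappa\sqrt\nu.$$
This is impossible because $\kappa\to0$. So with probability tending to one, $S$ does not survive. □

*Proof of Corollary 3.2.* All but a vanishing fraction of sets have $\big||S|-K/2\big|\le K^{2/3}$. For these sets, (2) gives $\mathbf 1_S'\Sigma\mathbf 1_S=\frac14s^2K(1+\theta)(1+O(K^{-1/3}))$, and so
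$$\rho_S=\frac\rho{(1+\theta)^2}\big(1+O(K^{-1/3})\big).$$
Theorem 3.1 applies to every sequence of such sets, and hence uniformly over them. The expected surviving fraction therefore tends to one or to zero, and Markov's inequality completes the proof. □

## References

Emmanuel Abbe, Jianqing Fan, Kaizheng Wang, and Yiqiao Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Annals of Statistics*, 48(3):1452–1474, 2020.

Michael Aizenman, Joel L. Lebowitz, and David Ruelle. Some rigorous results on the Sherrington-Kirkpatrick spin glass model. *Communications in Mathematical Physics*, 112:3–20, 1987.

Animashree Anandkumar, Rong Ge, Daniel Hsu, Sham M. Kakade, and Matus Telgarsky. Tensor decompositions for learning latent variable models. *Journal of Machine Learning Research*, 15:2773–2832, 2014.

Arnab Auddy and Ming Yuan. Perturbation bounds for (nearly) orthogonally decomposable tensors with statistical applications. *Information and Inference*, 12(2), 2023.

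Gérard Ben Arous, Song Mei, Andrea Montanari, and Mihai Nica. The landscape of the spiked tensor model. *Communications on Pure and Applied Mathematics*, 72(11):2282–2330, 2019.

Paul Breiding. How many eigenvalues of a random symmetric tensor are real? *Transactions of the American Mathematical Society*, 372, 2019.

W. D. Brinda and Joseph T. Chang. Performance of the tensor power method for Gaussian mixtures. Manuscript, n.d.

Amir Dembo, Andrea Montanari, and Subhabrata Sen. Extremal cuts of sparse random graphs. *Annals of Probability*, 45(2):1190–1217, 2017.

I. Gershenzon, B. Lacroix-A-Chez-Toine, O. Raz, E. Subag, and O. Zeitouni. On-site potential creates complexity in systems with disordered coupling. *Physical Review Letters*, 130:237103, 2023.

Daniel Hsu and Sham M. Kakade. Learning mixtures of spherical Gaussians: moment methods and spectral decompositions. In *Innovations in Theoretical Computer Science*, pages 11–20, 2013.

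Shenglong Hu. Nondegeneracy of eigenvectors and singular vector tuples of tensors. arXiv:2104.05900, 2021.

Ariel Jaffe, Roi Weiss, and Boaz Nadler. Newton correction methods for computing real eigenpairs of symmetric tensors. *SIAM Journal on Matrix Analysis and Applications*, 39(3):1071–1094, 2018.

Arun K. Kuchibhotla and Abhishek Chakrabortty. Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression. *Information and Inference*, 11(4):1389–1456, 2022.

N. G. Lloyd. Remarks on generalising Rouché's theorem. *Journal of the London Mathematical Society*, 20:259–272, 1979.

R. S. MacKay and J.-A. Sepulchre. Multistability in networks of weakly coupled bistable units. *Physica D*, 82:243–254, 1995.

Dmitry Panchenko. On differentiability of the Parisi formula. *Electronic Communications in Probability*, 13:241–247, 2008.

Elina Robeva. Orthogonal decomposition of symmetric tensors. *SIAM Journal on Matrix Analysis and Applications*, 37(1):86–102, 2016.

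Chunyin Siu. The global topology of orthogonally decomposable tensor landscapes. arXiv:2609.14186, 2026.

Michel Talagrand. The Parisi formula. *Annals of Mathematics*, 163(1):221–263, 2006.

Alex Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields*, 170:821–845, 2018.
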